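# Oracle Complexity of Many Piecewise-Smooth Constraints Queried at a Common Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with $m$ constraints in which each function has at most $k$ unknown smooth pieces and the exact penalty function has quadratic growth. Lin and Zhang solve them in $O(mk\sqrt\kappa\log(1/\varepsilon))$ oracle calls, where $\kappa$ is the condition number. We ask how far this bound improves when one call returns a subgradient of every constraint.

For $k\ge2$ and high dimension, randomized methods still need $\Omega(\min\{mk,(k^2P)^{1/3},P\})$ calls, even if $\kappa=1$. Here $P=M^2/(\mu\varepsilon)\ge1024$, where $M$ bounds the kinks and $\mu$ is the growth modulus. Given the penalty and growth parameters, a level method attains the middle term for small $\varepsilon$. The optimal rate for unrestricted $m$ is therefore $\varepsilon^{-1/3}$.

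If each function is a maximum of $k$ smooth convex functions and the problem constants are known, a new accelerated method needs $(\min\{mk,(k^2P)^{1/3}\}+k\sqrt\kappa)^{1+o(1)}\log(1/\varepsilon)$ calls. For fixed $k\ge2$, this is optimal up to the subpolynomial and logarithmic factors.

## 1 Introduction

Consider the convex program

$$f^*=\min_{x\in X}\{f(x):\ G(x)\le0\},\qquad G:=\max\{g_1,\dots,g_m\},\tag{1.1}$$

on a closed convex set $X\subseteq\mathbb R^n$, with exact penalty function $\phi=f+\gamma[G]_+$. Starting from a point with $\phi-f^*\le E_0$, we seek an *$\varepsilon$-solution*: a point of $X$ with $\phi-f^*\le\varepsilon$, where $\varepsilon<E_0$.

The functions $f,\gamma g_1,\dots,\gamma g_m$ are piecewise smooth (PWS). Each has at most $k$ unknown $L$-smooth pieces and kinks of size at most $M\le\infty$. The penalty function has quadratic growth (QG) with modulus $\mu$. Section 2 gives the definitions. We write

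$$\kappa=\frac L\mu,\qquad P=\frac{M^2}{\mu\varepsilon},\qquad S=\Big\lceil\log_{8/7}\frac{E_0}{\varepsilon}\Big\rceil .$$

The Penalty APEX framework of Lin and Zhang [1] gives the bound $O(mk\sqrt\kappa\,S)$. It uses one subgradient of $G$ per call, and the factor $m$ arises because $G$ can have $mk$ pieces. For smooth constraints and a strongly convex objective, Zhang and Lan [5] obtain an accelerated linear rate without this factor. Their method uses the *joint oracle*, which differentiates every constraint at the query point. Two issues arise when this oracle is applied to PWS constraints.

**Whether dependence on $m$ is necessary.** With the joint oracle, a method can keep a separate model of each constraint, and each model has only $k$ pieces to learn. One might therefore expect a linear rate that depends only on $k$ and $\kappa$.

**Whether $m$ must multiply $\sqrt\kappa$.** The analysis of APEX delays each accelerated step until a query falls in previously visited pieces of all the functions. With many constraints, the delay can be of order $mk$ even if their models are separate.

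> *What is the best improvement of the bound $O(mk\sqrt\kappa\,S)$ that the joint oracle allows?*

We prove three results.

1. **Two pieces force dependence on $m$.** For $k\ge2$ and $P\ge1024$, randomized methods need $\Omega(\min\{mk,(k^2P)^{1/3},P\})$ joint calls in high dimension. The hard instances have a known quadratic objective, $X=\mathbb R^n$ and $\kappa=1$.

2. **The exact rate for unrestricted $m$.** On the whole PWS class, a level method that knows $\gamma$ and $\mu$ needs $O((k^2P)^{1/3}+k\kappa S)$ calls. For small $\varepsilon$, this matches the lower bound up to a constant, including its dependence on $k$.

3. **An additive accelerated bound.** For maxima of $k$ smooth convex functions with known constants, we replace the product $mk\sqrt\kappa$ by the sum $mk+k\sqrt\kappa$, up to a subpolynomial factor. This is the main technical result. It shows that, for fixed $k$, the lower bounds cannot be raised by more than that factor and $S$.

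**Table 1.** Numbers of oracle calls. Only the first method is (almost) parameter-free.

| Result | Oracle | Functions | Calls |
|---|---|---|---|
| Lin and Zhang [1] | $f$ and $G$ | PWS | $O(mk\sqrt\kappa\,S)$ |
| Corollary 3.1 | joint | max-type, $k\ge2$ | $\Omega(\min\{mk,(k^2P)^{1/3},P\})$ |
| Theorem 4.1 | joint | PWS | $O(\min\{mkS,(k^2P)^{1/3},P\}+k\kappa S)$ |
| Theorem 5.1 | joint | max-type | $(\min\{mk,(k^2P)^{1/3}\}+k\sqrt\kappa)^{1+o(1)}S$ |

A joint call can cost $m+1$ gradient evaluations. Our upper bounds thus count passes over the constraints, as in [5], and do not bound running time.

### 1.1 Related work

**Methods for unknown pieces.** Zhang and Sra [3] proved linear convergence of the level method [6] for PWS functions by pairing iterates that lie in one piece. We use their pairing argument in Section 4. Accelerated bounds, all proportional to the total number of pieces, appear in [1, 2, 4]. We take the fixed projection center and the gap-reduction stages from [7, 1]. Keeping one model per function goes back at least to the multicut method [8]. Queries at running averages appear in [9], and the dyadic estimate in Lemma 5.3 is an endpoint version of Young's inequality for Stieltjes sums [10].

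**Lower bounds.** The closest construction is that of Carmon, Jambulapati, Jin and Sidford [11]. Using a chain of coordinate differences, they show that minimizing a maximum of $m$ Lipschitz functions takes $\Omega(m\varepsilon^{-2/3})$ single-function queries. For constant $k$, our instance is an adaptation of their chain. To obtain the sharp dependence on $k$, we place a Nemirovski–Yudin staircase [12] inside each link. The random rotation is standard; see [13].

### 1.2 Outline

Section 2 fixes the model. Section 3 proves the lower bound. Sections 4 and 5 give the two methods.

### 1.3 Notation

Unmarked norms are Euclidean, and $[a]_+=\max\{a,0\}$. The oracle's subgradient is $F'(y)$, and $\ell_F(x;y)=F(y)+\langle F'(y),x-y\rangle$. The solution set of (1.1) is $X^*\ne\emptyset$. Hidden constants are absolute unless stated otherwise.

## 2 Preliminaries

At $x\in X$, the joint oracle returns the value and one subgradient of each of $f,g_1,\dots,g_m$. It does not identify pieces. The following assumptions hold throughout.

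**Assumption 1.** Problem (1.1) has a Lagrange multiplier, and one of least $\ell_1$-norm, $\lambda^*$, satisfies $\gamma\ge2\max\{1,\|\lambda^*\|_1\}$. Moreover, $\phi(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ on $X$.

**Assumption 2.** We have $L\ge\mu$. For each $F\in\{f,\gamma g_1,\dots,\gamma g_m\}$, there are $k$ sets, called pieces, that cover $X$ and satisfy

$$F(x)-\ell_F(x;y)\le\begin{cases}\frac L2\|x-y\|^2&\text{if }x,y\text{ lie in one piece},\\[2pt] \frac L2\|x-y\|^2+M\|x-y\|&\text{for all }x,y\in X.\end{cases}\tag{2.1}$$

The first line is the PWS condition of [1]. The second is void when $M=\infty$, and it holds whenever all subgradients have norm at most $M/2$. Both $L$ and $M$ include the factor $\gamma$.

**Definition 1.** An instance is *max-type* if each such $F$ is a maximum of at most $k$ convex functions with $L$-Lipschitz gradients on $\mathbb R^n$, and the oracle returns the gradient of one that attains the maximum.

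Max-type instances satisfy the first line of (2.1). Since $f+\sum_i\lambda_i^*g_i\ge f^*$ on $X$, we also have

$$\phi(x)-f^*\ge\tfrac\gamma2[G(x)]_+ .\tag{2.2}$$

Hence every $\varepsilon$-solution meets the criterion $\max\{f-f^*,G\}\le\varepsilon$ used in [1].

## 3 A lower bound for the joint oracle

The hard instance is a chain of $T$ constraints. Each has $q$ informative pieces and one nearly constant piece. The latter hides the other $q$ until the preceding constraint has been fully explored.

**Theorem 3.1.** Let $\gamma\ge2$ and $0<\mu,M<\infty$. Take integers $1\le q\le k-1$ and $1\le T\le m$, and put $N=qT$ and $n=N+2^{12}N^8$. For every randomized method making fewer than $N$ joint calls, there is a strictly feasible max-type instance with

$$X=\mathbb R^n,\quad f(x)=\tfrac\mu2\|x\|^2,\quad L=\mu,\quad\|\lambda^*\|_1=\tfrac\gamma2,\quad\phi(0)-f^*\le\tfrac{M^2}{8\mu},$$

on which the output $\hat x$ satisfies, with probability at least $3/4$,

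$$\phi(\hat x)-f^*\ \ge\ \frac\gamma2\,G(\hat x)\ \ge\ \frac{M^2}{512\,\mu\,qT^3}.$$

**Corollary 3.1.** Let $k\ge2$ and $1024\le P\le\infty$. In sufficiently high dimension, finding an $\varepsilon$-solution with probability $1/2$ requires

$$\Omega\big(\min\{mk,\ (k^2P)^{1/3},\ P\}\big)$$

joint calls. This holds already for max-type instances with $\kappa=1$ and initial gap at most $\min\{128km^3\varepsilon,\ M^2/(8\mu)\}$.

*Both proofs are in Subsection 3.1.*

We note two consequences. First, the bound applies to the weaker oracle of [1], and the instances satisfy that paper's assumptions. Second, for $k\ge2$ no method has complexity $C\log(1/\varepsilon)$ with $C$ independent of $m$ and $n$. This remains true when all the other constants, including $M$, are fixed and known.

### 3.1 Detailed proofs

**Proof of Theorem 3.1.**

*Construction.* Let $e_1,\dots,e_N$ be orthonormal and let $\eta=1/(8N^3)$. For a scale $\delta>0$ chosen below, set

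$$z_0(x)=2T\delta,\qquad z_s(x)=\langle e_s,x\rangle\quad(1\le s\le N),\qquad\omega(x)=\sqrt{\delta^2+\|x\|^2}.$$

For $1\le i\le T$ and $0\le j\le q$, define

$$p_{i,j}=\frac M4\Big(z_{(i-1)q}-z_{(i-1)q+j}-\delta+(q-j)\eta\,\omega\Big),\qquad\gamma g_i=\max_{0\le j\le q}p_{i,j}.$$

Put $g_i=g_1$ for $i>T$. Each $p_{i,j}$ is convex and $M/2$-Lipschitz. The piece $p_{i,0}$ does not depend on the vectors $e_s$.

*Parameters.* At $\tilde x=2T\delta\sum_se_s$, all the $z_s$ coincide and $q\eta\,\omega(\tilde x)\le3N^{3/2}\eta\delta\le\delta/2$. Thus $\gamma G(\tilde x)\le-M\delta/8$, and the multiplier set is nonempty and compact. It excludes $0$ because the origin is infeasible.

The multiplier set does not depend on the orthonormal frame, and the substitution $x=\delta x'$ shows that it scales linearly with $\delta$. We can therefore choose $\delta$ so that $\|\lambda^*\|_1=\gamma/2$. Then

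$$0\le f^*\le f(\tilde x)+\sum_i\lambda_i^*g_i(\tilde x)\le2\mu T^2N\delta^2-\frac{M\delta}{16},$$

which gives

$$\delta\ge\frac{M}{32\mu\,qT^3}.\tag{3.1}$$

The gradient of $\omega$ is $1/\delta$-Lipschitz. By (3.1), the gradient of $p_{i,j}$ has Lipschitz constant at most $Mq\eta/(4\delta)\le8\mu q^2T^3\eta\le\mu$.

The function $\phi$ is $\mu$-strongly convex with minimum $f^*$, so QG holds. It has a subgradient of norm at most $M/2$ at the origin, so $\phi(0)-f^*\le M^2/(8\mu)$.

*Information.* Draw the frame uniformly at random and fix the method's random seed. The oracle breaks ties toward the smallest $j$. We may assume that the method makes exactly $N-1$ calls.

Consider a modified run in which call $t$ is answered using only the pieces with $j=0$ or $(i-1)q+j\le t$. Let $x_1,\dots,x_{N-1}$ be its queries and $x_N$ its output. Then $x_t$ depends only on $e_1,\dots,e_{t-1}$. Given these vectors, each $e_s$ with $s\ge t$ is a uniform unit vector in a subspace of dimension at least $n-N$. By Chebyshev's inequality and a union bound, the event

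$$|z_s(x_t)|\le\tfrac\eta4\,\omega(x_t)\qquad\text{for all }1\le t\le s\le N\tag{3.2}$$

fails with probability at most $16N^2/(\eta^2(n-N))=1/4$.

Assume (3.2). A piece omitted at call $t$ has $j\ge1$ and $s:=(i-1)q+j>t$. At $x_t$,

$$p_{i,j-1}-p_{i,j}=\tfrac M4\,(z_s-z_{s-1}+\eta\,\omega)>0 .$$

No omitted piece attains the maximum, so the modified run equals the true run.

*Violation.* If $\eta\,\omega(x_N)\ge2\delta$, then $p_{1,0}(x_N)\ge M\delta/4$. Otherwise (3.2) gives $z_N(x_N)\le\delta/2$, and

$$\frac1T\sum_{i=1}^Tp_{i,q}(x_N)=\frac M{4T}\big(2T\delta-z_N(x_N)-T\delta\big)\ge\frac{M\delta}8 .$$

In both cases $\gamma G(x_N)\ge M\delta/8$. The stated inequalities follow from (2.2) and (3.1). Averaging over the seed yields a fixed frame for which they hold with probability at least $3/4$. ∎

**Proof of Corollary 3.1.** Put $P'=P/1024$ and

$$q=\min\{k-1,\lfloor P'\rfloor\},\qquad T=\min\{m,\lfloor(P'/q)^{1/3}\rfloor\}.$$

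Apply Theorem 3.1 with $M$ replaced by $M_0=(1024\mu\varepsilon qT^3)^{1/2}\le M$. The initial gap is at most $128qT^3\varepsilon$, and the final error is at least $2\varepsilon$ with probability at least $3/4$. If $q=k-1$, then $qT\ge\frac12\min\{mq,(q^2P')^{1/3}\}$. Otherwise $qT\ge q\ge P'/2$. ∎

## 4 An averaged level method

Both of our methods run in stages. A stage receives $\bar y\in X$ and a bound $E\ge\phi(\bar y)-f^*$. It queries $\bar y$ and sets

$$\Delta=E/2,\qquad l=\phi(\bar y)-\Delta,\qquad R=\sqrt{2E/\mu},\qquad Q=MR/\Delta .$$

Thus $\operatorname{dist}(\bar y,X^*)\le R$, $\ LR^2=4\kappa\Delta$ and $Q^2=8M^2/(\mu E)$.

To treat the functions separately, we introduce $\xi=(x,u)\in X\times\mathbb R_+$ and the residuals

$$r_0(\xi)=f(x)+u-l,\qquad r_i(\xi)=\gamma g_i(x)-u\quad(i\ge1),\qquad h_i=[r_i]_+ .$$

They satisfy

$$\phi(x)-l\le h_0(\xi)+\max_{i\ge1}h_i(\xi).\tag{4.1}$$

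A joint call provides a linearization, or *cut*, of every $r_i$. We keep all cuts until the stage ends. A *trial point* is a point $\xi=(x,u)\in X\times\mathbb R_+$ that minimizes $\|x-\bar y\|$ subject to all stored cuts being nonpositive.

The stage ends in one of two ways.

- **Lower exit.** No trial point exists, or it has $\|x-\bar y\|>R$. Then $f^*>l$, since otherwise $(x^*,0)$ would satisfy every cut for each $x^*\in X^*$. We keep $\bar y$.
- **Upper exit.** We find a point with $\phi\le l+\frac34\Delta$, which replaces $\bar y$.

In either case $7E/8$ is a valid new gap bound. Hence $S$ stages produce an $\varepsilon$-solution.

Within a stage, the $x$-parts $x^1,x^2,\dots$ of the trial points are projections of $x^0=\bar y$ onto shrinking closed convex sets. Therefore

$$\|x^t-x^s\|^2\le\|x^t-\bar y\|^2-\|x^s-\bar y\|^2\qquad(s\le t).\tag{4.2}$$

**Algorithm 1 (averaged level stage).** For $t=1,2,\dots$:

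1. Compute a trial point $\xi^t$, taking the lower exit if it applies.
2. Query $x^t$ and store the cuts.
3. If a probability vector $\theta$ satisfies $\sum_{s=1}^t\theta_sh_i(\xi^s)\le\Delta/4$ for all $0\le i\le m$, return $\sum_s\theta_sx^s$.

Step 3 is a linear program. By convexity and (4.1), its output is an upper exit.

**Theorem 4.1.** Under Assumptions 1 and 2, and given $\gamma,\mu,E_0$, the stages of Algorithm 1 find an $\varepsilon$-solution in

$$O\big(\min\{mkS,\ (k^2P)^{1/3},\ P\}+k\kappa S\big)$$

joint calls. The method does not use $k$, $L$ or $M$.

*The proof is in Subsection 4.1.* Together with Corollary 3.1, the theorem gives the following.

**Corollary 4.1.** Suppose that $k\ge2$, $\ \max\{1024,k(\kappa S)^3\}\le P\le km^3$ and $E_0\ge M^2/(8\mu)$. With known parameters and unrestricted dimension, the deterministic and randomized worst-case complexities are both

$$\Theta\Big(\big(k^2M^2/(\mu\varepsilon)\big)^{1/3}\Big).$$

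When the other parameters are fixed and $M>0$, the lower restriction on $P$ holds for all small $\varepsilon$. The upper restriction holds for all large $m$.

### 4.1 Detailed proofs

**Proof of Theorem 4.1.** Let $N$ be the least integer with

$$N\ge32k\kappa\qquad\text{and}\qquad N\ge\min\{(m+1)k,\ (8kQ)^{2/3},\ 64Q^2\}.$$

Suppose that $2N$ trial points have been queried. We show that the test in step 3 succeeds.

Fix $i$, and assign each trial point to one piece of the $i$-th function that contains it. Call $t$ *new for $i$* if $x^t$ is the first trial point assigned to its piece. At most $k$ indices are new for $i$.

If $t$ is not new, let $s$ be the preceding index assigned to the same piece. The cut from $x^s$ is nonpositive at $\xi^t$, so $h_i(\xi^t)\le\frac L2\|x^t-x^s\|^2$. By (4.2), these bounds telescope within each piece:

$$\sum_{t\text{ not new for }i}h_i(\xi^t)\le kLR^2/2=2k\kappa\Delta .\tag{4.3}$$

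If $N\ge(m+1)k$, some $N$ indices are new for no $i$. By (4.3), uniform weights on them pass the test.

Otherwise put $d_t=\|x^t-x^{t-1}\|$. The cut from $x^{t-1}$ gives $h_i(\xi^t)\le Md_t+\frac L2d_t^2$, and (4.2) gives $\sum_td_t^2\le R^2$. Choose $N$ indices with $d_t\le R/\sqrt N$. At most $\min\{k,N\}$ of them are new for $i$, so the average of $h_i$ over them is at most

$$\frac1N\Big(\min\{k,N\}\frac{MR}{\sqrt N}+\frac{LR^2}2+2k\kappa\Delta\Big)\le\Big(\frac{\min\{k,N\}\,Q}{N^{3/2}}+\frac{4k\kappa}N\Big)\Delta\le\frac\Delta4 .$$

Thus a stage makes $O(N)$ calls. Across stages, $Q^2$ increases geometrically and is at most $8P$. Summing over the stages proves the theorem. ∎

## 5 Acceleration by nested look-ahead

For max-type instances, we now reduce the term $k\kappa$ to nearly $k\sqrt\kappa$.

The method queries a running average of the trial points. It incurs an error when a cut at this average is positive at the newest trial point. For each smooth component, these errors form a Stieltjes sum, which is small if the component's gradient varies little along the path.

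To control that variation, we also query paths that move twice as fast on dyadic time windows. These paths have errors of their own, which we control by still faster paths. Each level takes a square root of the error bound, so about $\log\log\kappa$ levels suffice.

**Components.** Put $K=k+1$. Each $h_i$ is a maximum of at most $K$ *components* of the form $p(x)+bu$, with $p$ convex and $L$-smooth. The cut of $h_i$ at a point is the cut of $r_i$ if $r_i>0$ there, and the zero function otherwise. It is a tangent of an active component, and it is nonpositive at all later trial points.

**Weighted points.** Write $\hat\xi=(\xi,1)$. A positive combination $Y=\sum_rw_r\hat\xi_r$ has weight $w=\sum_rw_r$ and represents the point $[Y]=\sum_rw_r\xi_r/w$. For a function $F$, we write $F(Y)=wF([Y])$. This extension is linear when $F$ is affine and convex when $F$ is convex.

**Parameters.** Let $N=2^\nu$, with $\nu\ge1$, be the least power of two such that

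$$N\ge800K\nu\sqrt\kappa\qquad\text{and}\qquad N\ge\min\{mk,(kQ)^{2/3}\}.$$

Set

$$J=\lceil\log_2\log_2(128\kappa)\rceil,\qquad B_j=3^j\,2^{2^j-1}\,\frac{N\Delta}4,\qquad\beta_j=\frac{B_j}{4K}.$$

**Tracks.** The *windows of scale $a$* are the sets $\{1,\dots,2^a\}$, $\{2^a+1,\dots,2\cdot2^a\}$, and so on. A *track* is a multiset $A$ of at most $J$ scales from $\{1,\dots,\nu\}$. There are at most $(\nu+1)^J$ tracks. We write $A+a$ for $A$ with one more copy of $a$.

Let $\xi_0=(\bar y,\gamma[G(\bar y)]_+)$, so that $h_0(\xi_0)=\Delta$ and $h_i(\xi_0)=0$ for $i\ge1$. Given accepted trial points $\xi_1,\xi_2,\dots$, define

$$Z_t^A=N\hat\xi_0+\sum_{r=1}^{t-1}2^{n_A(r,t)}\hat\xi_r,\qquad Y_t^A=Z_t^A+2^{|A|}\hat\xi_t .$$

Here $n_A(r,t)$ counts, with multiplicity, the scales $a\in A$ at which $r$ and $t$ share a window. The empty track is the running average.

**Algorithm 2 (look-ahead stage).** For $t=1,\dots,N$:

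1. Compute a trial point $\xi=(x,u)$, taking the lower exit if it applies.
2. Tentatively set $\xi_t=\xi$. Query $x$ and the $x$-part of $[Y_t^A]$ for every track $A$. Store all cuts.
3. Accept $\xi$ if, for all $i$ and $A$, the cut $c$ of $h_i$ at $[Y_t^A]$ satisfies $c(\xi)\le\beta_{|A|}$. Otherwise reject $\xi$ and repeat from step 1 with the same $t$.

After $N$ acceptances, return the $x$-part of $[Y_N^\emptyset]$.

**Theorem 5.1.** Consider a max-type instance satisfying Assumptions 1 and 2, with $\gamma,\mu,E_0,k,L,M$ known. Put

$$\mathcal N=\min\{mk,(k^2P)^{1/3}\}+k\sqrt\kappa .$$

The stages of Algorithm 2 find an $\varepsilon$-solution in at most

$$\mathcal N\,(\log_24\mathcal N)^{O(J)}\,S=\mathcal N^{1+o(1)}S$$

joint calls, where $o(1)\to0$ as $\mathcal N\to\infty$.

**Corollary 5.1.** Fix $k\ge2$ and put $\mathcal N_0=\min\{m,P^{1/3}\}+\sqrt\kappa$. Suppose that $E_0/\varepsilon\ge C\mathcal N_0^3$ for a sufficiently large constant $C$. With known parameters and unrestricted dimension, the deterministic worst-case complexity of max-type instances lies between

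$$\Omega(\mathcal N_0)\qquad\text{and}\qquad O_k\big(\mathcal N_0^{1+o(1)}S\big).$$

*Both proofs are in Subsection 5.1.*

We add two remarks. First, the theorem allows $M=\infty$. It then gives $(mk+k\sqrt\kappa)^{1+o(1)}S$ calls with no Lipschitz assumption.

Second, some gaps remain. We do not know whether the term $mk$ must be multiplied by $S$, and we do not claim that the factor $k$ in $k\sqrt\kappa$ is optimal. The proof uses the max-type structure through (5.3) below, so it does not cover all PWS functions.

### 5.1 Detailed proofs

We begin with three elementary facts.

*Parameter bounds.* We have $\nu\ge10$, $\ 3^jB_0B_{j+1}=6B_j^2$ and $LR^2/N=16\kappa B_0/N^2$. Consequently,

$$\frac{3^jB_{j+1}LR^2}N=\frac{1536K^2\kappa\beta_j^2}{N^2}\le\Big(\frac{\beta_j}{20\nu}\Big)^2,\qquad B_J\ge64\kappa B_0=4NLR^2 .\tag{5.1}$$

*Reflection.* Let $s$ be the first index of the scale-$a$ window containing $t$. Dyadic windows are nested, so $n_A(r,t)=n_A(r,s)$ for $r<s$. Adding $a$ to $A$ doubles exactly the weights with $r\ge s$. Hence

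$$Y_t^{A+a}=2Y_t^A-Z_s^A,\qquad Z_t^{A+a}=2Z_t^A-Z_s^A,\qquad Z_s^{A+a}=Z_s^A .\tag{5.2}$$

Also, $Z_{t+1}^A=Y_t^A$ whenever $t$ and $t+1$ share a window at every scale in $A$.

*Smoothness.* A convex $L$-smooth function $p$ on $\mathbb R^n$ satisfies [14, Theorem 2.1.5]

$$\|\nabla p(y)-\nabla p(z)\|^2\le2L\big(p(z)-\ell_p(z;y)\big).\tag{5.3}$$

All queries lie within distance $R$ of $\bar y$. Thus, once a cut $c$ of a component is stored, any cut $c'$ of that component satisfies

$$c'(\xi)\le c(\xi)+2LR^2\le2LR^2\tag{5.4}$$

at every trial point $\xi$ queried later.

In the next three lemmas, fix $h=h_i$ and suppose that $T$ points have been accepted, where $0\le T\le N$. Let $c_t^A$ be the cut of $h$ at the accepted point $[Y_t^A]$, and put

$$\Sigma(A)=\sum_{t=1}^T[c_t^A(\xi_t)]_+ .$$

Let $V(A)$ be the total variation of the sequence

$$h(Z_1^A),\ h(Y_1^A),\ h(Z_2^A),\ \dots,\ h(Y_T^A),\ h(Z_{T+1}^A).$$

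Its terms are nonnegative, and the first is at most $N\Delta=4B_0$. Since $c_t^A\le h$ with equality at $Y_t^A$,

$$h(Y_t^A)-h(Z_t^A)\le2^{|A|}c_t^A(\xi_t).\tag{5.5}$$

Our aim is to prove, for $j=J,J-1,\dots,0$, the statement

$$(\mathrm I_j):\qquad\Sigma(A)\le B_j\quad\text{whenever }|A|\le j .$$

**Lemma 5.1.** If $(\mathrm I_j)$ holds, then $V(A)\le10\cdot3^{|A|}B_j$ whenever $|A|\le j$.

*Proof.* On the empty track, $Z_{t+1}=Y_t$. By (5.5) and nonnegativity, $V(\emptyset)\le2B_j+N\Delta\le6B_j$.

Now write $A=A'+a$ with $a=\min A$. Intersect a scale-$a$ window with $\{1,\dots,T\}$, and let $s$ and $e$ be its first and last indices. Put

$$b=h(Y_e^A)-h(Z_s^A),\qquad b'=h(Y_e^{A'})-h(Z_s^{A'}).$$

By (5.2) and convexity, $b\ge2b'$.

Inside the window, $Z_{t+1}^A=Y_t^A$. Let $\rho$ be the sum of the positive increments of $h$ from $Z_s^A$ to $Y_e^A$. The variation along this stretch is then $2\rho-b$.

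For the next transition, either $Z_{e+1}^A=Y_e^A$ or $Z_{e+1}^A=Z_{e+1}^{A'}$. In both cases,

$$|h(Z_{e+1}^A)-h(Y_e^A)|\le|b-b'|+|h(Z_{e+1}^{A'})-h(Y_e^{A'})| .$$

Moreover, $-b+|b-b'|=\max\{-b',\,b'-2b\}\le3|b'|$. Summing over the windows and using (5.5) gives

$$V(A)\le2^{|A|+1}B_j+3V(A').$$

By induction, $V(A)+2^{|A|+2}B_j\le10\cdot3^{|A|}B_j$. ∎

**Lemma 5.2.** Suppose that $j=J$, or that $j<J$ and $(\mathrm I_{j+1})$ holds. Let $|A|\le j$, and let $c$ be the cut of $h$ on track $A$ for a trial point $\xi$ at a step $t\le\min\{T+1,N\}$. The trial point may be accepted or rejected.

Let $\bar c$ be the tangent at $\xi_0$ of the component that produced $c$, and put $\sigma=\max\{c(\xi),\beta_j\}$. Then $|c-\bar c|\le\sigma/4$ at every point with $\|x-\bar y\|\le R$.

*Proof.* Put $D=\bar c(\xi_0)-c(\xi_0)$, so that $0\le D\le LR^2/2$. The affine function $c-\bar c$ does not depend on $u$. By (5.3), its gradient has norm at most $\sqrt{2LD}$. On the ball, therefore,

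$$|c-\bar c|\le D+R\sqrt{2LD}\le3R\sqrt{LD}.$$

If $j=J$, this is at most $3LR^2\le\beta_J/4$ by (5.1).

Let $j<J$, and let $Y=Z_t^A+2^{|A|}\hat\xi$. Since $c(Y)=h(Y)\ge0$, we have $c(Z_t^A)\ge-2^j\sigma$. Identity (5.2) at scale $\nu$ reads $N\hat\xi_0=2Z_t^A-Z_t^{A+\nu}$. Using $\bar c(\xi_0)\le\Delta$ and Lemma 5.1, we obtain

$$\begin{aligned}ND&\le N\Delta+2^{j+1}\sigma+h(Z_t^{A+\nu})\\&\le2N\Delta+2^{j+1}\sigma+30\cdot3^jB_{j+1}\ \le\ 39\cdot3^jB_{j+1}\,\sigma/\beta_j .\end{aligned}$$

By (5.1), $LR^2D\le39\sigma^2/(20\nu)^2$. Hence $3R\sqrt{LD}\le\sigma/\nu\le\sigma/4$. ∎

**Lemma 5.3.** The statement $(\mathrm I_j)$ holds for all $0\le j\le J$.

*Proof.* On any track, the first accepted cut of a component contributes at most $\beta_J$ to $\Sigma(A)$. By (5.4), each later cut contributes at most $2LR^2$. Thus $\Sigma(A)\le K\beta_J+2NLR^2\le B_J$, which proves $(\mathrm I_J)$.

Now assume $(\mathrm I_{j+1})$ and let $|A|\le j$.

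*Step 1: cuts are nearly tight at the start of their window.* For a scale-$a$ window $W$ with first index $s\le T$, put

$$\delta_W=\max_{t\in W,\ t\le T}\big(h(Z_s^A)-c_t^A(Z_s^A)\big).$$

By (5.2), $c_t^A(Z_s^A)\ge2h(Y_t^A)-h(Y_t^{A+a})$. Therefore

$$h(Z_s^A)-c_t^A(Z_s^A)\le\big[h(Y_t^{A+a})-h(Z_s^{A+a})\big]-2\big[h(Y_t^A)-h(Z_s^A)\big].$$

Windows of one scale are disjoint, so Lemma 5.1 gives

$$\sum_{W\text{ of scale }a}\delta_W\le V(A+a)+2V(A)\le50\cdot3^jB_{j+1}.\tag{5.6}$$

*Step 2: the errors of one component telescope.* Fix a component $p(x)+bu$. Let $t_1<\dots<t_r$ be the steps at which it produces $c_t^A$ and $c_t^A(\xi_t)>0$; we may assume $r\ge1$. Write $c_\alpha=c_{t_\alpha}^A$. Let $v_\alpha$ be its gradient in $x$, and let $x_\alpha$ be the $x$-part of $\xi_{t_\alpha}$. Since $c_{\alpha-1}(\xi_{t_\alpha})\le0$,

$$\sum_{\alpha=1}^rc_\alpha(\xi_{t_\alpha})\le c_1(\xi_{t_1})+\sum_{\alpha=2}^r(c_\alpha-c_{\alpha-1})(\xi_{t_\alpha})=c_r(\xi_{t_1})+I,\tag{5.7}$$

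where

$$I=\sum_{\alpha=2}^r\langle v_\alpha-v_{\alpha-1},\,x_\alpha-x_1\rangle .$$

Both $c_1$ and $c_r$ passed the acceptance test, so Lemma 5.2 applies to them with $\sigma=\beta_j$. It gives $c_r(\xi_{t_1})\le c_1(\xi_{t_1})+\beta_j/2\le\frac32\beta_j$.

*Step 3: a dyadic bound on $I$.* Suppose that a window $W$ contains exactly $t_d,\dots,t_e$ among the chosen steps. Define

$$I(W)=\sum_{d<\alpha\le e}\langle v_\alpha-v_{\alpha-1},\,x_\alpha-x_d\rangle,$$

and put $I(W)=0$ if it contains none. Let $W_1,W_2$ be its halves. If both contain chosen steps and $t_o$ is the first one in $W_2$, then

$$I(W)=I(W_1)+I(W_2)+\langle v_e-v_{o-1},\,x_o-x_d\rangle .$$

Otherwise $I(W)=I(W_1)+I(W_2)$. Thus $I$ is the sum of these cross terms over all windows of scales $1,\dots,\nu$.

Let $s$ be the first index of $W$, and let $z$ be the $x$-part of $[Z_s^A]$. The component is at most $h$, and $Z_s^A$ has weight at least $N$. By (5.3), every $t_\alpha\in W$ satisfies

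$$\|v_\alpha-\nabla p(z)\|^2\le2L\delta_W/N .$$

Hence $\|v_e-v_{o-1}\|^2\le8L\delta_W/N$. By (4.2), the numbers $\|x_o-x_d\|^2$ sum to at most $R^2$ over the windows of one scale. The Cauchy–Schwarz inequality, (5.6) and (5.1) now give

$$I\le\nu R\sqrt{400\cdot3^jB_{j+1}L/N}\le\beta_j .$$

By (5.7), each component contributes at most $\frac52\beta_j$. Therefore $\Sigma(A)\le\frac52K\beta_j\le B_j$. ∎

**Lemma 5.4.** A stage has $O(NJ\log2\kappa)$ rejections.

*Proof.* We give two bounds, one for each term in the minimum defining $N$.

*Bound in terms of $m$.* Assign each rejection to one function $h_i$, one of its components and one depth $j=|A|$ responsible for it. Fix such a triple. Let $c_1,c_2,\dots$ be the offending cuts, and let $\sigma_1,\sigma_2,\dots>\beta_j$ be their values at the corresponding trial points.

At the trial point $\xi$ of rejection $r+1$, we have $c_r(\xi)\le0$. Lemmas 5.2 and 5.3 give

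$$\sigma_{r+1}\le(c_{r+1}-c_r)(\xi)\le(\sigma_r+\sigma_{r+1})/4,$$

so $\sigma_{r+1}\le\sigma_r/3$. By (5.4), $\sigma_2\le8\kappa\Delta$, whereas $\beta_j\ge\Delta$. Each triple therefore receives at most $2+\log_3(8\kappa)$ rejections. The total is $O(mkJ\log2\kappa)$, which suffices if $N\ge mk$.

*Bound in terms of $M$.* Suppose instead that $N\ge(kQ)^{2/3}$. Let $\xi=(x,u)$ be rejected, and let $d$ be the distance from $x$ to the $x$-part of the preceding trial point, or to $\bar y$ for the first trial. That point was queried, so (2.1) gives, for some $i$,

$$\beta_0<h_i(\xi)\le Md+\tfrac L2d^2 .$$

Thus $Md>\beta_0/2$ or $Ld^2>\beta_0$. By (4.2), the squares $d^2$ sum to at most $R^2$. The number of rejections is at most

$$\frac{4M^2R^2}{\beta_0^2}+\frac{LR^2}{\beta_0}=\frac{1024K^2Q^2}{N^2}+\frac{64K\kappa}N=O(N).\qquad∎$$

**Proof of Theorem 5.1.** By Lemma 5.4, a stage either takes the lower exit or accepts $N$ points. In the second case, sum (5.5) along the empty track and apply $(\mathrm I_0)$:

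$$h_i(Y_N^\emptyset)\le Nh_i(\xi_0)+N\Delta/4\qquad(0\le i\le m).$$

The weight of $Y_N^\emptyset$ is $2N$. At $[Y_N^\emptyset]$ we therefore have $h_0\le5\Delta/8$ and $h_i\le\Delta/8$ for $i\ge1$. By (4.1), the output is an upper exit.

A stage has $O(NJ\log2\kappa)$ trials, and each uses at most $1+(\nu+1)^J$ calls. Since $Q^2\le8P$ in every stage, $N=O(\mathcal N\log2\mathcal N)$. This proves the first form of the bound. Finally, $\kappa\le\mathcal N^2$, so the factor $(\log_24\mathcal N)^{O(J)}$ is at most $\exp(O((\log\log16\mathcal N)^2))=\mathcal N^{o(1)}$. ∎

**Proof of Corollary 5.1.** The upper bound is Theorem 5.1.

For the lower bound, we use a classical fact [12]; see also [14, Section 2.1.4]. In high dimension, deterministic first-order methods need $\Omega(\sqrt\kappa)$ calls to reduce the gap of an $L$-smooth, $\mu$-strongly convex function by a factor $C\kappa$. With the constraints $g_i\equiv-1$, such functions belong to our class. This proves the claim when $P<1024$.

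When $P\ge1024$, also apply the proof of Corollary 3.1 with $q=1$. It gives the lower bound $T=\Omega(\min\{m,P^{1/3}\})$ on instances with initial gap at most $128T^3\varepsilon\le E_0$. The larger of the two lower bounds is $\Omega(\mathcal N_0)$. ∎
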